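# On the least input memory of hyperbolic controller forms for two strings coupled by a point mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controller forms of hyperbolic MIMO systems may evaluate the input on a whole time window. This contribution determines how short that window can be for the benchmark of Ecklebe and Woittennek: two actuated strings of lengths $l_1<l_2$ joined by a point mass. All flat outputs and all invertible convolution input maps are admitted, provided that the form preserves the total transport time and uses neither input derivatives nor preliminary feedback. The infimal window length is $\frac23(l_2-l_1)$ for $l_2\le 3l_1$, $\frac13(l_1+l_2)$ for $3l_1\le l_2\le 5l_1$, and $\frac23(l_2-2l_1)$ for $l_2\ge 5l_1$. The corresponding value for forms without input delays is also found. With the flat output used so far, the window cannot be shorter than $2(l_2-l_1)$, which is three to four times the optimum.

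## I. Introduction

Controller forms for hyperbolic systems go back to Russell [2] and were linked to flatness-based parametrisations in [3]. With a single input, they consist of a transport equation feeding a chain of integrators, and only the present input value occurs. The situation changes with several inputs [4]. Ecklebe and Woittennek [1] treat MIMO systems with boundary dynamics by row reduction of a quasipolynomial matrix. They arrive at a *quasi controller form*, which contains predictions and delays of the input, and they ask for a form without delays. Schmidt, Gehring and Irscheid [5] obtain a form with input predictions for a Timoshenko beam and ask whether another choice of state avoids them.

The length of the input window determines how much of the input has to be stored or predicted. The constructions in [1], [5] only give upper bounds on this length. Sharp lower bounds are available for the control time of hyperbolic systems [6], [7], but to our knowledge not for the window. The difficulty is that the flat output and the input map can both be changed by arbitrary invertible convolutions.

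The aim of this contribution is to solve this optimisation problem for the benchmark system of [1], for all lengths $l_1<l_2$ and every mass. As in the result of [1], the forms contain no input derivatives and preserve the total transport time. The lower bound exploits the fact, known from Hansen and Zuazua [8], that waves are smoothed when they cross the mass. The singular parts of the two strings therefore decouple, which forces one transport system of any form with a short window to be short as well. The input map must then compensate for the smoothed waves that still cross the mass. Three constructions show that the resulting bounds are sharp.

After the preliminaries, Section III states the result. Section IV proves the lower bounds and Section V computes matching forms. Section VI treats the numerical example of [1].

## II. Preliminaries

### A. Notation

Let $\mathcal E'$ be the convolution ring of real distributions with compact support. Its elements act by $(fy)(t)=\langle f,y(t+\cdot)\rangle$, so the Dirac measure at $\tau$ is the shift $\sigma^\tau$, a prediction if $\tau>0$. With the mass $M>0$ introduced below, we set $s=\frac M2\mathrm d_t$.

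For a scalar, vector or matrix $f$, the convex hull of its support is $[f]=[\deg^-f,\deg^+f]$, and $\deg f$ is the length of $[f]$. We say that $f$ *lies in* an interval $I$ if its support is contained in $I$. For two columns, $p\wedge q=\det(p,q)$.

The measures in $\mathcal E'$ form the subring $\mathcal M$. The functions of bounded variation form its ideal $\mathcal V=\{b\in\mathcal E' : sb\in\mathcal M\}$. The rings of Radon measures with support bounded above and below are $\mathcal M_\downarrow$ and $\mathcal M_\uparrow$, respectively. We use the following standard facts.

- **(F1)** For nonzero $f,g\in\mathcal E'$ one has $[fg]=[f]+[g]$ [9, Thm. 4.3.3]. Hence the units of $\mathcal E'$ are the elements $c\sigma^\tau$ with $c\neq0$.
- **(F2)** An element $f\in\mathcal E'$ is divisible by $s$ in $\mathcal E'$ if and only if $\langle f,1\rangle=0$. If $b\in\mathcal V$, then $b^Nf\in\mathcal V$ for large $N$, by the decay of the Fourier transform of $b$.
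- **(F3)** A measure $f\in\mathcal M_\downarrow$ with an atom at $\deg^+f$ is invertible in $\mathcal M_\downarrow$ by a Neumann series, and $\deg^+f^{-1}=-\deg^+f$. The operator $s$ has the inverse $\frac2M\mathbf 1_{(-\infty,0]}\in\mathcal M_\downarrow$. The mirrored statements hold in $\mathcal M_\uparrow$, where $s^{-1}=-\frac2M\mathbf 1_{[0,\infty)}$. For $f\in\mathcal E'$ and $n\in\mathbb Z$, the distribution $s^nf$ is smooth outside the support of $f$.
- **(F4)** Taking the atomic part, $f\mapsto f^\circ$, is a ring homomorphism of $\mathcal M_\downarrow$.

Unless stated otherwise, $s^{-1}$ is taken in $\mathcal M_\downarrow$. The next lemma is a convolution version of Forney's predictable degree property [10].

**Lemma 1.** *Let the columns $H_1,H_2$ of $H\in\mathcal E'^{2\times2}$ lie in compact intervals $I_1,I_2$, with $\det H\ne0$ and $\deg\det H=|I_1|+|I_2|$. If $\chi\in\mathcal E'^2$ and $\chi_j\ne0$, then $[\chi_j]+I_j\subset[H\chi]$.*

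*Proof.* The assumptions give $[\det H]=I_1+I_2$. From $\chi_1\det H=(H\chi)\wedge H_2$ and (F1) we obtain $[\chi_1]+I_1+I_2\subset[H\chi]+I_2$. Comparing end points proves the claim for $j=1$, and $j=2$ is symmetric. ∎

### B. Benchmark system

Let $0<l_1<l_2$. The deflections $x_1$ on $(-l_1,0)$ and $x_2$ on $(0,l_2)$ satisfy $\partial_t^2x_j=\partial_z^2x_j$ and

$$
\begin{aligned}
&x_1(0,t)=x_2(0,t)=\xi(t), && M\ddot\xi(t)=\partial_zx_2(0,t)-\partial_zx_1(0,t),\\
&\partial_zx_1(-l_1,t)=-u_1(t), && \partial_zx_2(l_2,t)=u_2(t).
\end{aligned}\tag{1}
$$

The flat output used in [1] is $y=(\xi,\ \partial_zx_1(0,\cdot)+\partial_zx_2(0,\cdot))^\top$. Put $\mathrm{ch}_j=\frac12(\sigma^{l_j}+\sigma^{-l_j})$ and $\mathrm{sh}_j=\frac12(\sigma^{l_j}-\sigma^{-l_j})$. D'Alembert's formula gives $u=Gy$ with

$$
G=\begin{pmatrix}\frac M2\mathrm d_t^2\,\mathrm{ch}_1+\mathrm d_t\,\mathrm{sh}_1&-\frac12\mathrm{ch}_1\\[2pt] \frac M2\mathrm d_t^2\,\mathrm{ch}_2+\mathrm d_t\,\mathrm{sh}_2&\frac12\mathrm{ch}_2\end{pmatrix}.
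$$

### C. Input parametrisation by travelling waves

Throughout, we abbreviate

$$
\lambda=2l_1,\qquad d=l_2-l_1,\qquad C=1+\sigma^\lambda,\qquad A=sC+\sigma^\lambda,\qquad B=sC-1 .
$$

The total transport time is $\tau_\Sigma=2l_1+2l_2=2\lambda+2d$.

Define the wave amplitudes $(\beta,a)^\top=Ry$ of the longer string by

$$
\dot\xi=\sigma^{l_1}(\beta+\sigma^da),\qquad \partial_zx_2(0,\cdot)=\sigma^{l_1}(\beta-\sigma^da).
$$

Then $\det R$ is a unit times $s$. By (F2), a column $(\beta,a)^\top\in\mathcal E'^2$ belongs to $R\,\mathcal E'^2$ exactly if

$$
\langle\beta+\sigma^da,1\rangle=0.\tag{2}
$$

Substitution yields $G=\Gamma R$, where

$$
\Gamma=\begin{pmatrix}B&\sigma^dA\\ \sigma^{d+\lambda}&-1\end{pmatrix}
=\Gamma_0\begin{pmatrix}s&s\sigma^d\\0&1\end{pmatrix},\qquad
\Gamma_0=\begin{pmatrix}C-s^{-1}&\sigma^dC\\ s^{-1}\sigma^{d+\lambda}&-1-\sigma^{2d+\lambda}\end{pmatrix}.\tag{3}
$$

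Here

$$
\det\Gamma=-sC(1+\sigma^{2d+\lambda})+1-\sigma^{\tau_\Sigma}.\tag{4}
$$

Thus $[\det\Gamma]=[0,\tau_\Sigma]$, and $\Gamma_0$ is invertible over $\mathcal M_\downarrow$ by (F3).

## III. The memory of a controller form

### A. Definition

The hyperbolic controller form of [1, Sec. III] consists of two chains of $\nu_j\ge0$ integrators, each fed by a transport system of length $\hat\tau_j$. The outputs $\tilde y_j$ of the chains constitute a flat output, so $y=U\tilde y$ with $U\in GL_2(\mathcal E')$. The transport states are $\tilde y_j^{(\nu_j)}(t+\tau)$, and their boundary conditions read $H\tilde y=Lu$ with an invertible input map $L$. In a quasi controller form, the entries of $L$ are measures. Together with the requirement of [1] that $\tau_\Sigma$ be preserved, this gives the following definition.

**Definition 2.** A pair $L\in GL_2(\mathcal M)$, $U\in GL_2(\mathcal E')$ is a *controller form* of (1) if there are integers $\nu_j\geq0$ and compact intervals $I_j$ such that

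1. the $j$-th column of $H=LGU$ is $\sum_{i=0}^{\nu_j}s^iH_{ji}$, where all $H_{ji}\in\mathcal M^2$ lie in $I_j$;
2. the atoms of $H_{1\nu_1}$ at $\max I_1$ and of $H_{2\nu_2}$ at $\max I_2$ are linearly independent;
3. $|I_1|+|I_2|=\tau_\Sigma$.

Its *memory* is $\deg L$. It is *delay-free* if $L$ and $L^{-1}$ lie in $[0,\infty)$.

Conversely, each such pair yields the state equations of [1]. One shifts $I_j$ to $[0,\hat\tau_j]$, multiplies by the inverse of the constant matrix of atoms, and expresses lower derivatives by Taylor's formula. The condition on $L^{-1}$ is needed because multiplying $L$ by a large scalar prediction would only move its delays into the inverse.

### B. Main result

Let $h^*$ be the infimum of the memory over all controller forms, and $h^*_{\mathrm p}$ the infimum over the delay-free ones.

**Theorem 3.** *For $M>0$ and $0<l_1<l_2$, the controller forms of (1) in the sense of Definition 2 satisfy:*

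| range | $h^*$ | $h^*_{\mathrm p}$ |
|---|---|---|
| $l_1<l_2\le3l_1$ | $\frac23(l_2-l_1)$ | $\frac23(l_2-l_1)$ |
| $3l_1\le l_2\le4l_1$ | $\frac13(l_1+l_2)$ | $\frac23(l_2-l_1)$ |
| $4l_1\le l_2\le5l_1$ | $\frac13(l_1+l_2)$ | $2l_1$ |
| $5l_1\le l_2$ | $\frac23(l_2-2l_1)$ | $\frac23(l_2-2l_1)$ |

*The value $h^*$ is attained if $l_2<5l_1$, and $h^*_{\mathrm p}$ is attained if $l_2<4l_1$.*

In terms of $\lambda$ and $d$, the table reads

$$
3h^*=\max\{2d-\lambda,\ \min\{2d,d+\lambda\}\},\qquad
3h^*_{\mathrm p}=\max\{2d-\lambda,\ \min\{2d,3\lambda\}\}.\tag{5}
$$

In particular, $d/2\le h^*\le 2d/3$, so no form has a constant input map. Input delays can always be avoided, and avoiding them raises the infimum exactly if $3l_1<l_2<5l_1$.

From now on, $\ell$ and $k$ denote the first and second column of $L$.

### C. Forms with the original flat output

Row operations alone cannot approach these values.

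**Lemma 4.** *Every controller form with $U=I$ has memory at least $2d$.*

*Proof.* We have $L\det G=H\operatorname{adj}G$, and Lemma 1 applies to $H$ by (4). Let $I$ be the convex hull of $I_1\cup I_2$. Both entries of the first column of $\operatorname{adj}G$ have hull $[-l_2,l_2]$, so $[\ell]+[\det G]\supset I+[-l_2,l_2]$. The second column lies in $[-l_1,l_1]$, so $[k]+[\det G]\subset I+[-l_1,l_1]$. Hence $\deg\ell\ge\deg k+2d\ge 2d$. ∎

## IV. Lower bounds

Let $(L,U)$ be a controller form with memory $h$. The values in (5) are smaller than $d$, so we may assume $h<d$.

After multiplying $L$ by a scalar shift and scaling one row, we have $\det L=1$. Then $[L]=[L^{-1}]=[-h_-,h_+]$ with $h_\pm\ge0$ and $h_-+h_+=h$. A delay-free form has constant determinant, so no shift is needed and $h_-=0$.

### A. The shorter transport system

**Lemma 5.** *There are $\omega=(\beta,a)^\top\in\mathcal E'^2$ and $n\in\mathbb Z$ such that*

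$$
L\Gamma\omega\ \text{ lies in }\ [-h_-,\lambda+h_+],\tag{6}
$$

*and $s^n(\beta+\sigma^da)$ is a measure with atomic part $1$.*

*Proof.* Number the columns such that $|I_1|\le|I_2|$, and put

$$
D=\operatorname{diag}(s^{-\nu_1},s^{-\nu_2}),\qquad K=HD,\qquad W=\begin{pmatrix}s&s\sigma^d\\0&1\end{pmatrix}RUD .
$$

The entries of $K$ belong to $\mathcal M_\downarrow$, and $K=L\Gamma_0W$ by (3). Hence the entries of $W$ belong to $\mathcal M_\downarrow$ as well. By (F3), $W^\circ$ has compact support, and by (F4),

$$
K^\circ=L^\circ\Gamma_0^\circ W^\circ .
$$

The columns of $K^\circ$ are $H_{j\nu_j}^\circ$. They lie in $I_j$, and condition 2 of Definition 2 gives $\det K^\circ\ne0$. Thus $\det W$ is a measure with nonzero atomic part. It is also a unit times $s^{2-\nu_1-\nu_2}$. Therefore $\nu_1+\nu_2=2$, and $\det W^\circ$ is a unit. By (4), $\deg\det K^\circ=\tau_\Sigma$, so Lemma 1 applies to $K^\circ$.

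Let $\chi$ be the first column of $(W^\circ)^{-1}$. The first column of $\Gamma_0^\circ$ is $(C,0)^\top$, so $K^\circ\chi=C\ell^\circ$. This vector lies in $[-h_-,\lambda+h_+]$, an interval of length $\lambda+h<\lambda+d\le|I_2|$. Lemma 1 forces $\chi_2=0$, and then $\chi_1$ is a unit.

After multiplying the first column of $U$ by $\chi_1$, we may assume $\chi_1=1$. Then $W_{11}^\circ=1$, and Lemma 1 gives $I_1\subset[-h_-,\lambda+h_+]$. The claim holds for the first column $\omega$ of $RU$ and $n=1-\nu_1$. ∎

### B. Forms with predictions and delays

**Lemma 6.** *The memory satisfies $3h\ge2d-\lambda$ and $3h\ge\min\{2d,d+\lambda\}$.*

*Proof.* Multiplying (6) by $L^{-1}$ shows that $\Gamma\omega$ lies in $[-2h_-,\lambda+2h_+]$. Both columns of $\Gamma$ lie in $[0,\lambda+d]$, so Lemma 1 shows that

$$
\beta\text{ and }a\text{ lie in }[-2h_-,\,2h_+-d].\tag{7}
$$

By Lemma 5 and (F3), the support of $\beta+\sigma^da$ contains $0$. Hence $2h_+\ge d$ or $2h_-\ge d$.

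Time reversal $f\mapsto\check f$ sends $\sigma^\tau$ to $\sigma^{-\tau}$ and $s$ to $-s$. It gives $-\sigma^\lambda\check A=B$ and $-\sigma^\lambda\check B=A$. For $\omega^\sharp=\sigma^{-d}(\check a,\check\beta)^\top$ we therefore have $\check L\Gamma\omega^\sharp=-\sigma^\lambda(L\Gamma\omega)^\vee$. So $(\check L,\omega^\sharp)$ satisfies (6) and (7) with $h_+$ and $h_-$ exchanged. The rest of the proof uses only (6), (7) and $\omega\neq0$, and we may assume $2h_+\ge d$.

Let $F=(Aa,\sigma^\lambda\beta)^\top\ne0$. Then

$$
\sigma^dLF=L\Gamma\omega-L(B\beta,-a)^\top .
$$

Both terms on the right have upper degree at most $\lambda+3h_+-d$, the first because $2h_+\ge d$. Thus

$$
\deg^+LF\le\lambda+3h_+-2d.\tag{8}
$$

Since $LF\ne0$ and $\deg^-LF\ge-3h_-$, the first inequality follows.

Next, $A=(s+1)\sigma^\lambda+s$ gives

$$
\sigma^\lambda L\big((s+1)a,\beta\big)^\top=LF-sa\,\ell .
$$

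The left side is nonzero and has lower degree at least $\lambda-3h_-$. The right side has upper degree at most $\max\{\lambda+3h_+-2d,\ 3h_+-d\}$. This is the second inequality. ∎

### C. Delay-free forms

**Lemma 7.** *A delay-free form satisfies $3h\ge\min\{2d,3\lambda\}$.*

*Proof.* Here $h_-=0$, so (7) and (8) hold without time reversal. Suppose that $3h<2d$ and $h<\lambda$.

The distribution $\beta_0=s^n\beta$ is smooth outside $[0,2h-d]$, and $s^n\sigma^da$ is smooth outside $[d,2h]$. These intervals are disjoint. By Lemma 5, $\beta_0$ is therefore a measure with $\beta_0^\circ=1$.

Let $E=(1+s^{-1}+\sigma^{-\lambda})^{-1}\in\mathcal M_\downarrow$, so that $\sigma^{-\lambda}EA=s$. By (8),

$$
s^n\sigma^{-\lambda}E\,LF=s^{n+1}a\,\ell+E\beta_0k
$$

has negative upper degree. Thus $r=s^{n+1}a\ell$ equals the measure $-E\beta_0k$ on a neighbourhood of $[0,\infty)$. On $(-\infty,0)$ it is smooth, since $a\ell$ lies in $[0,\infty)$. Hence $r$ is a measure, and $r^\circ$ is the restriction of

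$$
-(1-\sigma^{-\lambda}+\sigma^{-2\lambda}-\cdots)\,k^\circ
$$

to $[0,\infty)$. As $k$ lies in $[0,h]$ and $h<\lambda$, we get $r^\circ=-k^\circ$. Taking atomic parts in $\ell\wedge r=0$ now gives $\ell^\circ\wedge k^\circ=0$. This contradicts $\det L=1$. ∎

## V. Computation of optimal forms

### A. Two reduction steps

It suffices to construct the input map and the shorter column. The other column follows by a two-sided division with a correction that keeps the support compact, in the spirit of [1], [11].

**Lemma 8.** *Let $L\in GL_2(\mathcal M)$, and let $\beta\in1+\mathcal V$ and $a\in\mathcal V$ generate the unit ideal of $\mathcal E'$. Suppose that $\ell$ lies in an interval $J$ with $|J|<d$ and has atoms at both end points of $J$. If $g=L\Gamma(\beta,a)^\top$ lies in $I_1=J+[0,\lambda]$, then $(L,U)$ is a controller form for some $U$.*

*Proof.* Put $\omega=(\beta,a)^\top$. By (3), $g=sC\ell+g_0$ with $g_0\in\mathcal M^2$. Both terms lie in $I_1$, and $C\ell$ has atoms at both end points of $I_1$.

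*A complementary column.* Choose $\omega'=(\beta',a')^\top$ with $\omega\wedge\omega'=1$. With $v=\beta+\sigma^da$ and $v'=\beta'+\sigma^da'$, this reads $va'-av'=1$. Write $v=1-b$ with $b\in\mathcal V$. Subtracting $(1+b+\dots+b^{N-1})v'\omega$ from $\omega'$ replaces $v'$ by $b^Nv'$. By (F2), we may thus assume $v'\in\mathcal V$. Then

$$
a'=(1+b+\dots+b^{N-1})(1+av')+b^Na'
$$

for every $N$, so $a'\in\mathcal M$. By (3), $g'=L\Gamma\omega'$ is a vector of measures, and $g\wedge g'=\det L\det\Gamma$.

*Division.* Define intervals $I_2$ and $I_0$ by $I_1+I_2=[g\wedge g']$ and $I_0+I_1=I_2$. Then $|I_0|=2(d-|J|)>0$.

Choose a component $i$ in which $C\ell$ has an atom at $\max I_1$, and put $q_\downarrow=g_i'/(s^{-1}g_i)\in\mathcal M_\downarrow$. The $i$-th component of $g'-q_\downarrow s^{-1}g$ vanishes. The other is $\pm s^{-1}(g\wedge g')/(s^{-1}g_i)$ and has upper degree at most $\max I_2$. Define $q_\uparrow\in\mathcal M_\uparrow$ in the same way at the lower end.

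Let $q\in\mathcal M$ agree with $q_\downarrow$ to the right of $I_0$ and with $q_\uparrow$ to the left. Choose it on $I_0$ such that $\langle q,1\rangle=0$, so that $q/s\in\mathcal V$. The vector of measures

$$
g'-(q/s)g=(g'-q_\downarrow s^{-1}g)+(q_\downarrow-q)s^{-1}g
$$

has upper degree at most $\max I_2$. By the mirrored identity, it lies in $I_2$. We replace $\omega'$ by $\omega'-(q/s)\omega$, so that $g'$ now lies in $I_2$.

By (4), $s^{-1}g\wedge g'$ has an atom at $\max I_1+\max I_2$. Hence the atoms of $C\ell$ at $\max I_1$ and of $g'$ at $\max I_2$ are linearly independent.

*The flat output.* If $\langle v,1\rangle=0$, put $V=(\omega,s\omega')$. Otherwise, add $\varphi\omega$ to $\omega'$, where $\varphi$ is smooth, lies in $I_0$ and is chosen to make $\langle v',1\rangle=0$. This preserves the properties of $g'$, and we put $V=(s\omega,\omega')$. In both cases the columns of $V$ satisfy (2) and $\det V=s$. So $V=RU$ with $U\in GL_2(\mathcal E')$. The matrix $LGU=L\Gamma V$ satisfies Definition 2 with $(\nu_1,\nu_2)=(1,1)$ or $(2,0)$, respectively. ∎

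The second step is a row operation that removes sufficiently regular excess predictions.

**Lemma 9.** *Let $g_1,g_2\in\mathcal E'$, $\theta\in\mathbb R$ and $\delta>0$. Suppose that*

- *$\deg^+(g_1-r)\le\theta$ for some $r\in\mathcal V$ with $\deg^+r\le\theta+\delta$;*
- *$\deg^+(sg_2-m)\le\theta-\delta$ for some $m\in\mathcal M$ with an atom at $\deg^+m=\theta$.*

*Then $\deg^+(g_1-Sg_2)\le\theta$ for some $S\in\mathcal M$ lying in $[0,\delta]$.*

*Proof.* The quotient $sr/m\in\mathcal M_\downarrow$ has upper degree at most $\delta$. Let $S$ be its restriction to $[0,\delta]$. Each term of

$$
s(g_1-Sg_2)=s(g_1-r)+(sr/m-S)m-S(sg_2-m)
$$

has upper degree at most $\theta$. Now apply (F1). ∎

With $\tilde a=(s+1)a$, the constructions below use the two splittings

$$
\Gamma\begin{pmatrix}\beta\\a\end{pmatrix}
=\sigma^{d+\lambda}\begin{pmatrix}\tilde a\\ \beta\end{pmatrix}+\begin{pmatrix}B\beta+\sigma^dsa\\-a\end{pmatrix}
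=\sigma^{d}\begin{pmatrix}Aa\\ \sigma^\lambda\beta\end{pmatrix}+\begin{pmatrix}B\beta\\-a\end{pmatrix}.\tag{9}
$$

### B. A form with predictions and delays

**Lemma 10.** *If $d/2<\lambda\le d$, there is a controller form with memory $(d+\lambda)/3$.*

*Proof.* Let $\delta=(2\lambda-d)/3$, so that $0<3\delta\le\lambda$. Take $\beta=1$ and $a=(1-\sigma^{-\delta})/s$. The measure $\tilde a$ lies in $[-\delta,0]$ and has an atom at $-\delta$, so it is invertible in $\mathcal M_\uparrow$. Put

$$
X=\big(-\tilde a^{-1}\big)\big|_{[\delta,3\delta)}+\sum_{j\ge0,\ \lambda-j\delta\ge3\delta}\sigma^{\lambda-j\delta},\qquad Y=-1-\tilde aX,\qquad
L=\begin{pmatrix}X&Y\\ \sigma^{3\delta}&-\sigma^{3\delta}\tilde a\end{pmatrix}.\tag{10}
$$

Then $\det L=\sigma^{3\delta}$. The entry $X$ lies in $J=[\delta,\lambda]$ and has atoms at both end points. Since $X+\tilde a^{-1}$ lies in $[3\delta,\infty)$, the entry $Y=-\tilde a(X+\tilde a^{-1})$ lies in $[2\delta,\lambda]$. Hence $[L]=J$, and $|J|=(d+\lambda)/3<d$.

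By (9),

$$
g_1=\sigma^d\big((1-\sigma^{-\delta})X-\sigma^\lambda\big)+XB-Ya,\qquad g_2=\sigma^{3\delta}(B+\sigma^dsa+\tilde aa).
$$

The sum in $X$ telescopes, so $(1-\sigma^{-\delta})X-\sigma^\lambda$ lies in $[0,3\delta]$. As $d+3\delta=2\lambda$, all three terms of $g_1$ and all three terms of $g_2$ lie in $[\delta,2\lambda]=J+[0,\lambda]$. Lemma 8 applies. ∎

### C. A delay-free form for $l_2<4l_1$

The Bézout identity in the next proof is modelled on Cohn's matrix $\left(\begin{smallmatrix}1+xy&x^2\\-y^2&1-xy\end{smallmatrix}\right)$ [12], with a shift for $x$ and an integration for $y$.

**Lemma 11.** *If $\lambda>2d/3$, there is a delay-free controller form with memory $2d/3$.*

*Proof.* Put $\delta=d/3$, $x=\sigma^\delta$, $\theta=\lambda+2\delta$ and $\eta=\min\{\delta,\lambda-2\delta\}>0$.

*The shorter column.* Multiply the density of $-s^{-3}\in\mathcal M_\uparrow$ by a smooth nonnegative cut-off that equals $1$ near $0$. This gives $a\in\mathcal V$ lying in $[0,\eta]$ such that $c=\langle a,1\rangle>0$ and $s^3a+1$ is smooth. In particular, $sa,s^2a\in\mathcal V$.

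With $p=s^3+1/c$ we have $\langle p\tilde a,1\rangle=1$. By (F2), the equation

$$
s\beta=x-p\tilde a\tag{11}
$$

defines $\beta\in\mathcal E'$. Write $\beta=1+b$ and $\rho=sb$. Then $\rho\in x+1+\mathcal V$, and $b\in\mathcal V$ lies in $[0,\delta]$.

*The input map.* The measures

$$
X_1=x^{-1}pb^3,\qquad Y_1=x^{-1}sb^3-1+b-b^2
$$

lie in $[-\delta,2\delta]$. By (11), $X_1\tilde a+Y_1\beta=b^3-(1+b^3)=-1$.

Let $T$ be the restriction of $X_1/\beta\in\mathcal M_\uparrow$ to $[-\delta,0)$. Put $X=X_1-T\beta$ and $Y=Y_1+T\tilde a$. Then $X\tilde a+Y\beta=-1$, so $\beta$ and $a$ generate the unit ideal. The measure $X$ lies in $J=[0,2\delta]$. So does $Y$, where the lower bound follows from $Y\beta=-1-X\tilde a$ and (F1). Since $X_1\in x^{-1}(x+1)^3+\mathcal V$, we have

$$
X\in x^2+X'+\mathcal V\quad\text{with } X'\in\mathcal M,\ \deg^+X'\le\delta.\tag{12}
$$

The matrix $L=\left(\begin{smallmatrix}X&Y\\ \beta&-\tilde a\end{smallmatrix}\right)$ has determinant $1$. Its first column has atoms at $0$ and $2\delta$.

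*Reduction.* From (9) and $B\beta=B+C\rho-b$,

$$
g_1=-\sigma^{\theta+\delta}+XB+XC\rho-Xb+\sigma^dXsa-Ya,\qquad g_2=B\beta^2+\sigma^d\beta sa+\tilde aa .
$$

Since $d+\eta\le\lambda+\delta$, we have $\deg^+g_1\le\theta+\delta$ and $\deg^+g_2\le\theta$. By (12), $g_1$ is congruent modulo $\mathcal V$ to

$$
XB+x^3+x^2C+X'C(x+1),
$$

which has upper degree at most $\theta$. Moreover, $sg_2=sB(1+2b)+m$ with

$$
m=C\rho^2-\rho b+\sigma^d\beta s^2a+\tilde a\,sa\ \in\ C(x+1)^2+\mathcal V .
$$

Here $\deg^+ sB(1+2b)\le\theta-\delta$, and $m$ has an atom at $\deg^+m=\theta$.

Take $S$ from Lemma 9 and subtract $S$ times the second row of $L$ from the first. The new matrix lies in $J$ and has determinant $1$, so its inverse also lies in $J$. Its first column still has atoms at $0$ and $2\delta$, because $\beta$ is unchanged and all atoms of $S\beta$ are in $[0,\delta]$. The new $g$ lies in $[0,\theta]$, and Lemma 8 applies. ∎

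### D. Delay-free forms for $l_2\ge4l_1$

**Lemma 12.** *Let $\lambda\le2d/3$ and $h=\max\{\lambda,(2d-\lambda)/3\}$. For every $\eta\in(0,\lambda/2)$ there is a delay-free controller form with memory at most $h+\eta$.*

*Proof.* Put $\delta=\max\{0,(d-2\lambda)/3\}$, $x=\sigma^\delta$ and $\theta=\lambda+h$. Then $h=\lambda+2\delta<d$.

*A Bézout identity.* We first find $\beta$, $X_0$, $a_0$ and $Y_0$ with

$$
X_0Aa_0+Y_0\beta=-1,\tag{13}
$$

where $a_0\in\mathcal V$ lies in $[0,\delta]$ and $Y_0\in\mathcal M$ lies in $[0,\theta]$. If $\delta=0$, take $\beta=1$, $X_0=a_0=0$ and $Y_0=-1$.

If $\delta>0$, we use a Wiener–Hopf splitting. For $\kappa>0$ and $N=\lfloor\delta/\lambda\rfloor$, let

$$
P=\sum_{j=0}^{N}(-1)^j\sigma^{h-j\lambda},\quad X_0=P/\kappa,\quad Z=X_0A,\quad \rho=\kappa(x-1),\quad b=\rho/s,\quad\beta=1+b .
$$

Consider the Banach algebra of measures with norm $\int e^{\alpha\tau}\,\mathrm d|f|(\tau)$. For large $\alpha$, Neumann series invert $P$ and $s^{-1}A=\sigma^\lambda(1+s^{-1}+\sigma^{-\lambda})$ in this algebra. This gives an inverse $Z^{-1}$ lying in $(-\infty,-\theta]$. Now choose $\kappa$ so small that $\|b\|<1$. Then $\beta^{-1}$ exists in the same algebra and lies in $[0,\infty)$.

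The product $\Phi=Z^{-1}\beta^{-1}$ contains the factor $s^{-1}$, so it is locally of bounded variation. Let $\Phi_+$ and $\Phi_-$ be its restrictions to $[0,\infty)$ and $(-\infty,0)$, and put

$$
a_0=-\beta\Phi_+=\beta\Phi_--Z^{-1},\qquad Y_0=-Z\Phi_-=Z\Phi_+-\beta^{-1}.
$$

The first expressions give (13) and the stated regularity. The two expressions together give the stated supports.

*The input map.* In both cases, let $\varphi=c(\sigma^\eta-1)/s$, $a=a_0+\varphi\beta$ and $Y_1=Y_0-\varphi X_0A$. Then $X_0Aa+Y_1\beta=-1$. Choose $c\in\mathbb R$ such that $sa$, and hence the measure $Aa$, has an atom at $0$.

Let $T$ be the restriction of $Y_1/(Aa)\in\mathcal M_\uparrow$ to $[0,\lambda)$, and put

$$
X=X_0+T\beta,\qquad Y=\sigma^{-\lambda}(Y_1-TAa),\qquad L=\begin{pmatrix}X&Y\\ \sigma^\lambda\beta&-Aa\end{pmatrix}.
$$

Then $XAa+\sigma^\lambda Y\beta=-1$. So $\det L=1$, the elements $\beta$ and $a$ generate the unit ideal, and $X$ has an atom at $0$. The first column of $L$ lies in $J=[0,h]$ and the second in $[0,h+\eta]$. The first column has an atom at $h$, coming from $X_0$ if $\delta>0$ and from $\sigma^\lambda\beta$ if $\delta=0$.

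*Reduction.* By (9),

$$
g_1=-\sigma^d+XB\beta-Ya,\qquad g_2=\sigma^\lambda B\beta^2+Aa^2 .
$$

As $2\eta<\lambda$, the entry $g_2$ lies in $[0,\theta]$. If $\delta=0$, then $d\le2\lambda=\theta$ and $g_1$ lies in $[0,\theta]$ too, so Lemma 8 applies directly.

If $\delta>0$, then $d=\theta+\delta$ and $PC=\sigma^\theta+(-1)^N\sigma^{h-N\lambda}$. With $r=-Xb-Ya\in\mathcal V$, we obtain

$$
g_1-r=XB+(-1)^N\sigma^{h-N\lambda+\delta}-PC+T\beta C\rho .
$$

This has upper degree at most $\theta$, and $\deg^+r\le h+\delta+2\eta\le\theta+\delta$. Furthermore,

$$
sg_2=\sigma^\lambda sB(1+2b)+m,\qquad m=\sigma^\lambda(C\rho^2-\rho b)+(sa)(Aa).
$$

The first term has upper degree at most $\theta-\delta$, and $m$ has the atom $\kappa^2$ at $\deg^+m=\theta$.

Subtract $S$ times the second row of $L$ from the first, with $S$ from Lemma 9. This preserves the determinant and the support bounds of both columns. It also preserves the atoms at $0$ and $h$, since all atoms of $S\sigma^\lambda\beta$ are in $[\lambda,\lambda+\delta]$. Now $g$ lies in $[0,\theta]$, and Lemma 8 applies. In both cases $L^{-1}=\operatorname{adj}L$ lies in $[0,h+\eta]$, so the form is delay-free. ∎

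### E. Proof of Theorem 3

Lemmas 6 and 7 give the lower bounds in (5). The value of $h^*_{\mathrm p}$ is attained by Lemma 11 if $\lambda>2d/3$ and approached by Lemma 12 otherwise. For $\lambda\le d/2$ and for $\lambda\ge d$, the two right-hand sides in (5) coincide, so the same forms determine $h^*$. For $d/2<\lambda\le d$, the value of $h^*$ is attained by Lemma 10. Finally, $\lambda=d$, $2d/3$ and $d/2$ correspond to $l_2=3l_1$, $4l_1$ and $5l_1$. ∎

## VI. An optimal form for the example

Let $l_1=\pi$, $l_2=10$ and $M=1$. The input map reported in [1, Sec. V] has memory $2(10-\pi)\approx13.72$. By Lemma 4, this cannot be improved with the flat output used there. Since $3\pi<10<4\pi$, Theorem 3 gives

$$
h^*=\frac{10+\pi}{3}\approx4.38,\qquad h^*_{\mathrm p}=\frac{2(10-\pi)}3\approx4.57,
$$

and both values are attained.

The optimal map (10) is explicit. With $\delta=(5\pi-10)/3$ and

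$$
w(t)=u_1(t)-u_2(t)+u_2(t-\delta)-2\int_{-\delta}^0u_2(t+\tau)\,\mathrm d\tau,
$$

it reads

$$
\begin{aligned}
(Lu)_1(t)&=w(t+2\pi)-u_2(t)+\sum_{j=1}^2\Big(w(t+j\delta)+2\int_{j\delta}^{3\delta}e^{2(\tau-j\delta)}w(t+\tau)\,\mathrm d\tau\Big),\\
(Lu)_2(t)&=w(t+3\delta).
\end{aligned}
$$

All input values before $t+\delta$ cancel, which leaves the window $[t+\delta,t+2\pi]$. The form is not delay-free, as its inverse contains delays. The two transport systems have lengths $2\pi+h^*\approx10.66$ and $20-h^*\approx15.62$, and the shorter one feeds both integrators.

## VII. Concluding remarks

For the two-string benchmark, a change of flat output shortens the input window by a factor between three and four compared with the bound of Lemma 4, and no further reduction is possible. Since the benchmark belongs to the system class of [1], no procedure for that class can guarantee a memory below two thirds of the spread of the transport times for forms of this kind.

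We have not decided whether $h^*$ is attained for $l_2\ge5l_1$, or $h^*_{\mathrm p}$ for $l_2\ge4l_1$. The bounds do not cover input derivatives, preliminary feedback or additional transport states. The exact memory for general boundary dynamics and for more than two inputs also remains open.

## References

[1] S. Ecklebe and F. Woittennek, "On the controller form for linear hyperbolic MIMO systems with dynamic boundary conditions," European Control Conference, 2026, arXiv:2511.13546.

[2] D. L. Russell, "Canonical forms and spectral determination for a class of hyperbolic distributed parameter control systems," *J. Math. Anal. Appl.*, vol. 62, pp. 186–225, 1978.

[3] F. Woittennek and J. Rudolph, "Controller canonical forms and flatness based state feedback for 1D hyperbolic systems," *IFAC Proc. Volumes*, vol. 45, no. 2, pp. 792–797, 2012.

[4] S. Schmidt, N. Gehring and F. Woittennek, "Flatness-based design of state feedback controllers for heterodirectional hyperbolic systems," *IMA J. Math. Control Inform.*, as cited in [5].

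[5] S. Schmidt, N. Gehring and A. Irscheid, "Flatness-based control of a Timoshenko beam," 2026, arXiv:2603.29490.

[6] J.-M. Coron and H.-M. Nguyen, "Optimal time for the controllability of linear hyperbolic systems in one-dimensional space," *SIAM J. Control Optim.*, vol. 57, 2019.

[7] L. Hu and G. Olive, "Minimal time for the exact controllability of one-dimensional first-order linear hyperbolic systems by one-sided boundary controls," *J. Math. Pures Appl.*, vol. 148, 2021.

[8] S. Hansen and E. Zuazua, "Exact controllability and stabilization of a vibrating string with an interior point mass," *SIAM J. Control Optim.*, vol. 33, 1995.

[9] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[10] G. D. Forney, "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, 1975.

[11] H. Glüsing-Lüerßen, "A behavioral approach to delay-differential systems," *SIAM J. Control Optim.*, vol. 35, 1997.

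[12] P. M. Cohn, "On the structure of the $GL_2$ of a ring," *Publ. Math. IHÉS*, vol. 30, 1966.
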